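# Optimal distribution-free decision for the market graph identification problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The market graph joins two stocks when the similarity of their returns exceeds a threshold. The Pearson procedure identifies it accurately from Gaussian data, but loses control of the risk under heavy tails. The sign procedure has the same risk for all elliptical distributions, but in effect discards more than half of the sample. We find the smallest price at which such distribution-free behavior can be had. Suppose there are $N$ stocks and $n$ observations, with $\kappa=\min(N/n,1)$ bounded away from zero. We construct an exactly unbiased and exactly distribution-free procedure. On every edge, its risk equals the Gaussian risk of the Pearson procedure with $n-d$ observations, where $d=6/(1-(1-\kappa)^3)$, up to an error $n^{-3/2+o(1)}$. To the same accuracy, no unbiased procedure has a smaller worst-case risk on any edge. One observation changes the risk by order $1/n$, so $d$ is sharp. In particular, when $N\ge n$, the price is six observations. The same holds for every finite decision problem about the shape matrix of a fixed group of stocks. No moments and no structure of the correlation matrix are assumed.

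## 1 Introduction

A stock market can be described by a complete graph whose edge weights measure the similarity of returns. The edges heavier than a given threshold form the *market graph* [3]. Since the weights are estimated, any conclusion drawn from this graph depends on the reliability of the procedure that produced it. For Gaussian returns, procedures based on Pearson correlations were studied in [16] by means of Lehmann's multiple decision theory [19].

Returns have heavy tails, and the risk of the Pearson procedure is sensitive to them. Kalyagin, Koldanov and Pardalos [15] therefore proposed counting sign coincidences. They proved that the resulting procedure is optimal among unbiased procedures whose test for an edge uses only the signs of the two stocks concerned. Its risk does not depend on the radial law of an elliptical distribution [14]. However, its efficiency relative to the Gaussian Pearson procedure is at most $4/\pi^2$. This raises two questions. Which distribution-free procedure is optimal when all the data may be used? How much accuracy does it lose?

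Robust statistics gives partial answers. Tyler's estimator [24] is distribution-free. For fixed $N$ it has Gaussian efficiency $N/(N+2)$ and minimizes the maximal asymptotic variance. Rank-based estimators are semiparametrically efficient at a chosen radial law, also for fixed $N$ [11]. In growing dimension, Tyler's estimator attains the Gaussian error rate up to logarithmic factors [9] and up to a constant factor [18], provided $n$ is sufficiently large compared with $N$. It is undefined for $N>n$. Regularized versions have guarantees in that range under sparsity assumptions [10].

In this paper we answer both questions, for arbitrary correlation matrices, whenever $N$ is at least a fixed fraction of $n$. The unavoidable loss is not a proportion of the sample. It is a bounded number of observations, that is, a deficiency in the sense of Hodges and Lehmann [12], and we compute it. The lower bound covers all procedures. The upper bound is attained by a weighted Pearson correlation whose weights solve a convex problem.

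The idea is as follows. Up to an unknown scalar factor, each observation is Gaussian, and the other stocks carry information about the $n$ factors. Tyler's estimator extracts this information from the subspace of $\mathbb R^n$ spanned by all the return series. We use the whole chain of subspaces spanned by the first $j$ series. This chain remains informative for $N>n$, and in the worst case nothing else is of use.

Several ingredients are classical. The use of the triangular group in minimax covariance problems is due to James and Stein [13], and rests on the Hunt–Stein theorem [4, 20]. Conditioning on an ancillary configuration goes back to Fisher [8]. For a single subspace, our objective function is the convex likelihood associated with Tyler's estimator [1, 9]. The estimator built on the whole chain, the value of the deficiency and the lower bound are, to our knowledge, new.

Sections 2 and 3 set up the model and the decision problem. Section 4 explains the concept of optimality. Section 5 constructs the procedure, and Section 6 states and proves the main theorems. Section 7 compares the procedure with the Pearson, sign and Tyler procedures. Section 8 contains concluding remarks.

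## 2 Market graph identification problem

As in [15], the center of the returns is known and is taken to be zero. Let $\mathcal E$ be the class of laws of random vectors
$$X=(X_1,\dots,X_N)^T=\xi\,\Sigma^{1/2}U .$$
Here $\Sigma=(\sigma_{ij})$ is positive definite, $U$ is uniform on the unit sphere, and $\xi>0$ is independent of $U$ and has an arbitrary law. Let $\mathcal M\subset\mathcal E$ consist of the Gaussian scale mixtures, obtained by replacing $U$ with a standard Gaussian vector.

Put $\rho_{ij}=\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}$. This is the Pearson correlation whenever second moments exist. Signs do not depend on $\xi$, so the Gaussian formula
$$P(X_iX_j>0)=\tfrac12+\tfrac1\pi\arcsin\rho_{ij}$$
holds throughout $\mathcal E$. The sign similarity network and the correlation network therefore have the same market graphs. Given $\rho_0\in(-1,1)$, the *reference market graph* has the edge $(i,j)$ if and only if $\rho_{ij}>\rho_0$. It is to be identified from $n$ independent observations of $X$, which form the rows of an $n\times N$ matrix $x$.

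We also consider structures on a fixed group $J$ of $k\ge2$ stocks, such as its cliques or its maximum spanning tree. For an invertible $k\times k$ matrix $A$, write $\overline A=A/|\det A|^{1/k}$. These structures are functions of the *shape* $\Gamma=\overline{\Sigma_{JJ}}$. We write $\mathcal M(\Gamma)$ for the laws in $\mathcal M$ under which the group has shape $\Gamma$.

## 3 Multiple decision framework

A procedure $\delta$, possibly randomized, assigns a graph to the data. Let $\varphi_{ij}(x)$ be the probability that it includes the edge $(i,j)$. A false inclusion costs $a_{ij}>0$ and a false exclusion costs $b_{ij}>0$. The loss $w(G,G')$ from choosing $G'$ when $G$ is true is the sum of these costs. Hence
$$Risk(P,\delta)=\sum_{i<j}R_{ij}(P,\delta),\qquad
R_{ij}(P,\delta)=\begin{cases}a_{ij}\,E_P\varphi_{ij},&\rho_{ij}\le\rho_0,\\ b_{ij}\,(1-E_P\varphi_{ij}),&\rho_{ij}>\rho_0.\end{cases}$$

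## 4 Concept of optimality

A procedure is *$w$-unbiased* if, for each $P\in\mathcal E$, the reference graph minimizes $G\mapsto E_Pw(G,\delta)$ over all graphs. Put $\alpha_{ij}=b_{ij}/(a_{ij}+b_{ij})$. Since the loss is additive, $w$-unbiasedness is equivalent to
$$E_P\varphi_{ij}\le\alpha_{ij}\ \text{ if }\rho_{ij}\le\rho_0,\qquad E_P\varphi_{ij}\ge\alpha_{ij}\ \text{ if }\rho_{ij}>\rho_0. \tag{1}$$
We call a procedure *distribution-free* if each $E_P\varphi_{ij}$ depends on $P\in\mathcal E$ only through $\rho_{ij}$. Every procedure whose edge tests use only the signs of the two stocks has this property.

Our benchmark is a statistician who knows that the data are Gaussian. For real $\nu>k-1$, let $\mathcal W_\nu(\Gamma)$ be the law of $\overline W$, where $W$ is Wishart with $\nu$ degrees of freedom and scale matrix $\Gamma$. For integer $\nu$, this is the law of the normalized sample covariance matrix of $\nu$ Gaussian observations.

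For $k=2$ put $r=W_{12}/\sqrt{W_{11}W_{22}}$. Let $\beta_\nu(\alpha,\rho)$ be the probability, when the correlation is $\rho$, that $r$ exceeds the upper $\alpha$-quantile of its law at $\rho_0$. The Gaussian edge risk of the Pearson procedure with $\nu$ observations is
$$R^{G}_{ij}(\nu,\rho)=\begin{cases}a_{ij}\,\beta_\nu(\alpha_{ij},\rho),&\rho\le\rho_0,\\ b_{ij}\,(1-\beta_\nu(\alpha_{ij},\rho)),&\rho>\rho_0.\end{cases}$$
A procedure has *deficiency* $d$ if its edge risks equal $R_{ij}^G(n-d,\rho_{ij})+o(1/n)$, uniformly in $P$. Proposition 1 in Section 7 shows that this accuracy determines $d$ up to $o(1)$.

## 5 Multiple decision procedure based on nested subspaces

Fix a group $J$ of $k$ stocks. Renumber the stocks so that $J=\{1,\dots,k\}$, with the others in any fixed order. Put $m=\min(N,n-1)$ and assume $m>k$. Let $x_{[j]}$ consist of the first $j$ columns of $x$, and let $V_j\subset\mathbb R^n$ be their span. The chain $V=(V_k\subset\dots\subset V_m)$ is called a *flag*. Let $Q_j$ be an orthonormal basis of $V_j$, and let $P_j=Q_jQ_j^T$. Set
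$$\omega_k=\frac{k+1}2,\qquad \omega_j=1\quad(k<j<m),\qquad \omega_m=\frac{n-m+1}2 .$$
Then $\sum_j j\omega_j=mn/2$ and $\sum_j\omega_j\le n$.

Let $\Theta=\{\theta\in\mathbb R^n:\sum_t\theta_t=0\}$, and write $e^\theta=\operatorname{diag}(e^{\theta_t})$. Define
$$f_V(\theta)=\sum_{j=k}^m\omega_j\log\det\big(Q_j^Te^{\theta}Q_j\big),\qquad\theta\in\Theta . \tag{2}$$
Replacing $Q_j$ by $x_{[j]}$ changes $f_V$ only by a constant.

By the Cauchy–Binet formula, each determinant in (2) is a combination of the functions $\exp\sum_{t\in I}\theta_t$ with $|I|=j$. Almost surely all the coefficients are positive, and we consider only such flags. Then $f_V$ is strictly convex and grows at least linearly on $\Theta$. It has a unique minimizer $\hat\theta=\hat\theta(V)$. Our estimator of the shape is
$$\hat S=\overline{x_{[k]}^Te^{\hat\theta}x_{[k]}} .$$

For $J=\{i,j\}$ let $\hat r_{ij}=\hat S_{12}/(\hat S_{11}\hat S_{22})^{1/2}$. This is a Pearson correlation in which observation $t$ has weight $e^{\hat\theta_t}$. Let $c_{ij}$ be its upper $\alpha_{ij}$-quantile for Gaussian data with $\rho_{ij}=\rho_0$ and all other correlations zero. The procedure $\delta^F$ is defined by the rule
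$$\text{include the edge }(i,j)\quad\Longleftrightarrow\quad \hat r_{ij}>c_{ij}.$$

## 6 Optimality of decision procedure $\delta^F$

Fix $\kappa_0\in(0,1]$ and put
$$\kappa=\min(N/n,1),\qquad d=\frac{6}{1-(1-\kappa)^3},\qquad \varepsilon_n=Cn^{-3/2}(\log n)^C .$$
The constant $C$, and the meaning of "$n$ large", depend only on $\kappa_0$ and $k$. There is no upper bound on $N$.

**Theorem 1.**

(a) *For all $N\ge3$ and $n\ge4$, the procedure $\delta^F$ is $w$-unbiased and distribution-free.*

(b) *If $N\ge\kappa_0n$ and $n$ is large, then for every $P\in\mathcal E$ and every pair $(i,j)$,*
$$\big|R_{ij}(P,\delta^F)-R^G_{ij}(n-d,\rho_{ij})\big|\le(a_{ij}+b_{ij})\varepsilon_n .$$

(c) *Under the same conditions, for every $w$-unbiased procedure $\delta$, every pair $(i,j)$ and every $\rho\in(-1,1)$,*
$$\sup_{P\in\mathcal M:\ \rho_{ij}=\rho}R_{ij}(P,\delta)\ \ge\ R^G_{ij}(n-d,\rho)-(a_{ij}+b_{ij})\varepsilon_n .$$

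*In particular, for every $w$-unbiased distribution-free procedure $\delta$ and every $P\in\mathcal E$,*
$$Risk(P,\delta^F)\le Risk(P,\delta)+2\varepsilon_n\sum_{i<j}(a_{ij}+b_{ij}).$$

We deduce Theorem 1 from a statement about arbitrary structures and losses, in which unbiasedness plays no role.

**Theorem 2.** *Let $J$ be a group of $k$ stocks, let $N\ge\kappa_0n$, and let $n$ be large.*

(a) *The law of $\hat S$ depends on $P\in\mathcal E$ only through $\Gamma$. Its total variation distance from $\mathcal W_{n-d}(\Gamma)$ is at most $\varepsilon_n$.*

(b) *Let $\delta$ be any procedure based on $x$ with finitely many decisions. There is a randomized procedure $\delta'$, based on one matrix $S\sim\mathcal W_{n-d}(\Gamma)$, such that for every $\Gamma$ and every function $w$ from decisions to $[0,1]$,*
$$E_\Gamma\,w(\delta')\le\sup_{P\in\mathcal M(\Gamma)}E_P\,w(\delta)+\varepsilon_n .$$

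The proof has six steps. The first represents $\hat S$ exactly as a perturbed Wishart matrix. The second and third find the conditional moments of the perturbation. The fourth shows that such a perturbation has the same effect as removing $d$ observations. The last two prove the theorems.

We write $u\lesssim v$, or $u=\tilde O(v)$, if $|u|\le C(\log n)^Cv$. Here $C$ depends only on $k$, $\kappa_0$ and the order of the moment in question. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We write $A^\circ$ for the traceless part of a square matrix, $\langle A,A'\rangle=\operatorname{tr}AA'$, and $A\circ A'$ for the entrywise product. The set of symmetric traceless $k\times k$ matrices with $\|A\|_F=1$ is $\mathcal A$. Finally, $D_v=\operatorname{diag}(v)$, and $\Pi$ is the orthogonal projection onto $\Theta$.

### Step 1. Exact reduction

Let $\mathcal T$ be the group of invertible upper triangular $N\times N$ matrices whose leading $k\times k$ block is the identity. Let $\mathcal G$ be the group of maps $x\mapsto DxT$, where $D$ is positive diagonal and $T\in\mathcal T$.

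For $\theta\in\Theta$, write $\theta V$ for the flag $(e^{\theta/2}V_j)_j$. An orthonormal basis of $e^{\theta/2}V_j$ is $e^{\theta/2}Q_j(Q_j^Te^\theta Q_j)^{-1/2}$. Therefore
$$f_V(\theta+\theta')=f_V(\theta)+f_{\theta V}(\theta'),\qquad\hat\theta(\theta V)=\hat\theta(V)-\theta. \tag{3}$$
So every flag has a unique representation $V=\theta V^0$ with $\hat\theta(V^0)=0$, and in it $\theta=-\hat\theta(V)$. Choose an orthonormal basis $Q^0$ of $V^0_k$ as a measurable function of $V^0$, and put
$$K=Q^{0T}e^\theta Q^0,\qquad \Xi=(\log K)^\circ,\qquad B^0=\overline{Q^{0T}e^{-\theta/2}x_{[k]}} .$$

Let $dB$ be Haar measure on the $k\times k$ matrices with $|\det B|=1$. It is invariant on both sides. Put
$$p_\nu(Y)=c_\nu(\operatorname{tr}Y/k)^{-\nu k/2},\qquad\text{with }c_\nu\text{ chosen so that }\int p_\nu(BB^T)\,dB=1 .$$
Integrating the scale out of the Wishart density gives the following fact. If $S\sim\mathcal W_\nu(\Gamma)$ and $O$ is an independent Haar orthogonal matrix, then $OS^{1/2}$ has density $p_\nu(B\Gamma^{-1}B^T)$.

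**Lemma 1.** (i) *The pair $(V^0,B^0)$ is a maximal invariant for $\mathcal G$, and $\hat S=B^{0T}B^0$.*

*For Gaussian data the flag $V$ is uniformly distributed, and the following hold.*

(ii) *Given $V^0$, the vector $\theta$ has density proportional to $\exp(-f_{V^0})$ on $\Theta$.*

(iii) *We have $B^0=e^{-\Xi/2}B$, where $B$ is independent of $V$ and has density $p_n(B\Gamma^{-1}B^T)$.*

**Proof.** (i) Invariance follows from (3), and the formula for $\hat S$ is immediate. Suppose two data matrices have the same $(V^0,B^0)$. After rescaling their rows, they have the same first $k$ columns and the same flag. They then differ by an element of $\mathcal T$. For $N\ge n$ this uses the fact that the first $n$ columns almost surely span $\mathbb R^n$.

(ii) Gaussian data are invariant in law under $x\mapsto Ox$ for orthogonal $O$, so $V$ is uniform. We compute the Jacobian of $V\mapsto\theta V$ for the uniform measure.

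Let $0=j_0<j_1<\dots<j_{l+1}=n$, where $j_1,\dots,j_l$ are the dimensions in the flag, and put $n_a=j_a-j_{a-1}$. In an orthonormal basis adapted to $V$, factor $e^{\theta/2}$ as an orthogonal matrix times a block upper triangular one. Let $\delta_a$ be the absolute determinant of the $a$-th diagonal block. The triangular factor fixes $V$. It acts by conjugation on the tangent space, which consists of all matrices modulo the block upper triangular ones. This action has absolute determinant $\prod_{a<b}\delta_b^{n_a}\delta_a^{-n_b}$. Moreover,
$$(\delta_1\cdots\delta_a)^2=\det(Q_{j_a}^Te^\theta Q_{j_a}),\qquad\delta_1\cdots\delta_{l+1}=1 .$$
So the $a$-th determinant enters the Jacobian with exponent $-(j_{a+1}-j_{a-1})/2=-\omega_{j_a}$. The Jacobian is thus $\exp(-f_V(\theta))$.

By (3), the uniform measure multiplied by $\exp f_{V^0}(\theta)$ is invariant under translations of $\theta$. It is therefore the product of Lebesgue measure on $\Theta$ and a measure in $V^0$. This proves (ii).

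(iii) The matrix $Q=e^{\theta/2}Q^0K^{-1/2}$ is an orthonormal basis of $V_k$ that depends only on $V$. Write $x_{[k]}=QB'$. The orthogonal group is transitive on flags and leaves the Wishart matrix $B'^TB'=x_{[k]}^Tx_{[k]}$ unchanged, so this matrix is independent of $V$. Rotations of $V_k$ fix $V$, so the conditional law of $B'$ is invariant under left multiplication by orthogonal matrices. Hence $B=\overline{B'}$ is as claimed. Finally, $Q^{0T}e^{-\theta/2}x_{[k]}=K^{-1/2}B'$. ∎

An elliptical sample is a Gaussian sample with rescaled rows. By Lemma 1, the law of $(V^0,B^0)$ depends on $P\in\mathcal E$ only through $\Gamma$. From now on we may assume that $x$ is Gaussian.

### Step 2. Uniform flags

Differentiating (2) gives
$$\nabla f_V(0)_t=\sum_j\omega_j\Big(P_j(t,t)-\frac jn\Big),\qquad
\nabla^2f_V(0)=H_V:=\sum_j\omega_j\big(\operatorname{diag}P_j-P_j\circ P_j\big), \tag{4}$$
where $\operatorname{diag}P_j$ is the diagonal part of $P_j$. By (3), $\nabla f_V(\theta)=\nabla f_{\theta V}(0)$ and $\nabla^2f_V(\theta)=H_{\theta V}$.

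We have $v^TH_Vv=\sum_j\omega_j\|(I-P_j)D_vP_j\|_F^2$. The $j$-th norm is the Hilbert–Schmidt norm of the map $V_j\to\mathbb R^n/V_j$ induced by $D_v$. Since $D_v$ commutes with $e^{\theta/2}$, passing to $\theta V$ conjugates this map by isomorphisms whose singular values lie between $e^{-\|\theta\|_\infty/2}$ and $e^{\|\theta\|_\infty/2}$. Thus
$$e^{-2\|\theta\|_\infty}H_V\preceq H_{\theta V}\preceq e^{2\|\theta\|_\infty}H_V. \tag{5}$$
Stability estimates of this kind are familiar from frame scaling [9].

For a uniform flag, $P_j(t,t)$ has the Beta$(j/2,(n-j)/2)$ law. The matrix $EH_V$ is invariant under permutations and annihilates constant vectors. Hence $EH_V=h\Pi$, where
$$h=\sum_j\omega_j\frac{j(n-j)}{(n-1)(n+2)}=n\int_0^\kappa s(1-s)\,ds+\frac n2\kappa(1-\kappa)^2+O(1)=\frac nd+O(1). \tag{6}$$
This is the origin of the constant $d$.

**Lemma 2.** *With probability $1-O(n^{-2})$, a uniform flag has the following properties, in which $q_t^T$ are the rows of $Q_k$.*

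(G1) $\max_{j,t}|P_j(t,t)-j/n|\lesssim n^{-1/2}$.

(G2) $\|H_V-h\Pi\|\lesssim n^{1/2}$.

(G3) $\max_t|q_t|^2\lesssim n^{-1}$, *and* $\sum_t(q_t^TAq_t)^2=2/n+\tilde O(n^{-3/2})$ *for all* $A\in\mathcal A$.

(G4) $|\hat\theta+\nabla f_V(0)/h|\lesssim n^{-1/2}$, *and* $\|\hat\theta\|_\infty\lesssim n^{-1/2}$.

**Proof.** We use concentration on $SO(n)$ [21, Theorem 5.17]. If $F$ is $L$-Lipschitz for the Frobenius norm, then under Haar measure
$$P(|F-EF|>s)\le2\exp(-cns^2/L^2). \tag{7}$$
Realize $V$ as a Haar rotation of a fixed flag. Each $P_j$ is a 2-Lipschitz function of the rotation, so (G1) follows by a union bound.

For (G2) we pass from sets to vectors, as in [2]. For nonempty $I,I'\subset\{1,\dots,n\}$, put $F=1_I^T(P_j\circ P_j)1_{I'}$. This is the squared Frobenius norm of a block of $P_j$, and that norm is at most $\min(|I|,|I'|)^{1/2}$. So $F$ is $4\min(|I|,|I'|)^{1/2}$-Lipschitz. By (7), for a suitable $C$,
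$$|F-EF|\le C\,(|I||I'|\log n/n)^{1/2}$$
except with probability $2n^{-10l}$, where $l=\max(|I|,|I'|)$. There are at most $(n+1)^{2l}$ pairs with a given $l$. Hence the bound holds for all $I,I',j$ with probability $1-O(n^{-2})$.

A unit vector with entries $v_1\ge\dots\ge v_n\ge v_{n+1}=0$ equals $\sum_l(v_l-v_{l+1})1_{\{1,\dots,l\}}$, and
$$\sum_l(v_l-v_{l+1})\sqrt l=\sum_lv_l(\sqrt l-\sqrt{l-1})\le(1+\log n)^{1/2}.$$
Splitting arbitrary unit vectors into positive and negative parts and sorting them, we get $\|P_j\circ P_j-E(P_j\circ P_j)\|\lesssim n^{-1/2}$ for all $j$. Together with (G1) this gives (G2).

For (G3), realize $Q_k$ as $Z(Z^TZ)^{-1/2}$, where $Z$ is a standard Gaussian $n\times k$ matrix. With probability $1-O(n^{-2})$, all entries of $Z$ are $\tilde O(1)$. By truncation and Hoeffding's inequality, with the same probability the empirical moments of its rows of orders two and four are within $\tilde O(n^{-1/2})$ of their expectations. It remains to use $E(z^TAz)^2=2$ for standard Gaussian $z$ and $A\in\mathcal A$.

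For (G4), put $\theta^1=-\nabla f_V(0)/h$. By (G1) and (4), $\|\theta^1\|_\infty\lesssim n^{-1/2}$, and so $|\theta^1|\lesssim1$. By (G2) and (5), the Hessian is $h\Pi+\tilde O(n^{1/2})$ on the segment from $0$ to $\theta^1$. Hence $|\nabla f_V(\theta^1)|\lesssim n^{1/2}$. By (5) again, $\nabla^2f_V\succeq ch\Pi$ on the Euclidean unit ball around $\theta^1$. Convexity now gives $|\hat\theta-\theta^1|\le2|\nabla f_V(\theta^1)|/(ch)\lesssim n^{-1/2}$. ∎

### Step 3. Conditional moments of the perturbation

Call $V$ *good* if it satisfies (G1)–(G4), with the constants of Lemma 2. Call $V^0$ *regular* if $P(V\text{ is good}\mid V^0)\ge3/4$. By Markov's inequality, $V^0$ is regular with probability $1-O(n^{-2})$.

**Lemma 3.** *Conditionally on a regular $V^0$, for all $A\in\mathcal A$ and each fixed $p\ge1$,*
$$\|E\Xi\|\lesssim n^{-3/2},\qquad E\langle\Xi,A\rangle^2=\frac{2d}{n^2}+\tilde O(n^{-5/2}),\qquad E\|\Xi\|^p\lesssim n^{-p}.$$

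**Proof.** A regular $V^0$ is obtained from some good flag by a scaling with sup norm $\tilde O(n^{-1/2})$. Such a scaling multiplies each $P_j(t,t)$ by $1+\tilde O(n^{-1/2})$, and moves each $q_t$ by $\tilde O(n^{-1/2})|q_t|$. Together with (5), this shows that $V^0$ satisfies (G1)–(G3), with larger constants. Below, $f$, $H$, $P_j$ and $q_t$ refer to $V^0$. Put $\eta=\|\theta\|_\infty$ and $y_t=e^{\theta_t}-1$.

*Tails.* By Lemma 1, $\theta$ has a log-concave law. Borell's lemma [5] states that if a symmetric convex set has log-concave probability at least $3/4$, then the complement of its dilation by $s\ge1$ has probability at most $3^{-s/2}$. By (G4) and regularity, for fixed $p$ and $c$,
$$E\,\eta^pe^{c\eta}\lesssim n^{-p/2}. \tag{8}$$
The same lemma shows that the $L^p$ norm of a linear function of $\theta$ is at most a constant times its $L^2$ norm.

*Covariance.* The Brascamp–Lieb inequality [6] states that $\operatorname{Var}F\le E\,\nabla F^T(\nabla^2f)^{-1}\nabla F$ under a density proportional to $e^{-f}$, with $f$ strictly convex. By (5) and (G2),
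$$\operatorname{Var}F\le\frac{1+\tilde O(n^{-1/2})}h\,E\,e^{2\eta}|\nabla F|^2. \tag{9}$$
In the other direction, for $v\in\Theta$, integration by parts gives
$$E\,\langle v,\theta-E\theta\rangle\langle v,\nabla f\rangle=|v|^2,\qquad E\langle v,\nabla f\rangle^2=E\,v^T\nabla^2f\,v\le h\big(1+\tilde O(n^{-1/2})\big)|v|^2 .$$
The Cauchy–Schwarz inequality, (8) and (9) now yield
$$\|\operatorname{Cov}\theta-h^{-1}\Pi\|\lesssim n^{-3/2}. \tag{10}$$

*Mean.* We claim that
$$|\Pi Ey|\lesssim n^{-1}. \tag{11}$$
Fix $j$, and write $Q=Q_j$ and $P=P_j$. The corresponding projection for $\theta V^0$ has diagonal entries
$$P^\theta(t,t)=(1+y_t)\big[Q(I+Q^TD_yQ)^{-1}Q^T\big]_{tt}.$$
Expand the inverse to second order, and replace $y$ by $\theta$ in the quadratic terms. This gives
$$P^\theta(t,t)-P(t,t)=\big[(\operatorname{diag}P-P\circ P)y\big]_t+\theta^TM_t\theta+O(\eta^3e^{C\eta}), \tag{12}$$
where
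$$\theta^TM_t\theta=(PD_\theta PD_\theta P)_{tt}-\theta_t(PD_\theta P)_{tt}.$$
Explicitly, $M_t=D_vPD_v-1_{\{t\}}(v\circ v)^T$, where $v$ is the $t$-th column of $P$.

The first part of $M_t$ is positive semidefinite with trace at most one. The second has rank one and norm at most one. So $M_t$ has nuclear norm at most two. Also $\mathbf 1^TM_t\mathbf 1=0$, and by (G1),
$$\operatorname{tr}M_t=\sum_sP(s,t)^2\big(P(s,s)-P(t,t)\big)\lesssim n^{-1/2}.$$
It follows from (10) that $\operatorname{tr}(M_t\operatorname{Cov}\theta)\lesssim n^{-3/2}$.

Put $\bar\theta=E\theta$. The vector $(\bar\theta^TM_t\bar\theta)_t$ has Euclidean norm at most $2\|\bar\theta\|_\infty|\bar\theta|$, because the diagonal of a matrix has Euclidean norm at most the Frobenius norm of the matrix. By (8), $\|\bar\theta\|_\infty\lesssim n^{-1/2}$ and $|\bar\theta|\le|\Pi Ey|+\tilde O(n^{-1/2})$.

Now multiply (12) by $\omega_j$, sum over $j$, and take expectations. The left side becomes the $t$-th entry of $E\nabla f(\theta)-\nabla f(0)$. This is zero: the first term vanishes by integration by parts, and the second because $\hat\theta(V^0)=0$. Therefore
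$$|H\,Ey|\lesssim n\big(n^{-1}+n^{-1/2}|\Pi Ey|\big).$$
Since $|H\,Ey|\ge\frac h2|\Pi Ey|$, we obtain (11).

*Moments of $K^\circ$.* For $A\in\mathcal A$ put $g_t=q_t^TAq_t$. Then $g\in\Theta$, $\sum_t|g_t|\le k$, and $|g|^2=2/n+\tilde O(n^{-3/2})$. Moreover,
$$\langle K^\circ,A\rangle=\langle g,y\rangle=\langle g,\theta\rangle+\langle g,y-\theta\rangle .$$
By (11), the mean of this variable is $\tilde O(n^{-3/2})$. By (10) and (6), the first summand has variance $2d/n^2+\tilde O(n^{-5/2})$. The second has gradient $\Pi(g\circ y)$, so by (9) and (8) its variance is $\tilde O(n^{-3})$. Hence
$$E\langle K^\circ,A\rangle^2=2d/n^2+\tilde O(n^{-5/2}).$$
The second summand is at most $k\eta^2e^\eta$ in absolute value, so its $L^p$ norms are $\tilde O(1/n)$. The first summand therefore has $L^2$ norm $\tilde O(1/n)$. It is linear in $\theta$, so the same bound holds in $L^p$. Thus $E\|K^\circ\|^p\lesssim n^{-p}$.

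Finally, the eigenvalues of $K$ lie in $[e^{-\eta},e^\eta]$. On this interval $\log\lambda-\lambda$ is $(e^\eta-1)$-Lipschitz, so
$$\|\Xi-K^\circ\|\le2(e^\eta-1)\|K^\circ\|. \tag{13}$$
The right side is $\tilde O(n^{-3/2})$ in every $L^p$. The lemma follows. ∎

### Step 4. An isotropic perturbation removes observations

**Lemma 4.** *Let $\Delta\ge0$ be bounded. Let $\Xi$ be a random symmetric traceless $k\times k$ matrix such that*
$$\|E\Xi\|\lesssim n^{-2},\qquad E\langle\Xi,A\rangle^2=\frac{2\Delta}{n^2}+\tilde O(n^{-5/2})\quad(A\in\mathcal A),\qquad E\|\Xi\|^3\lesssim n^{-3}.$$
*Then, for every $\Gamma$ of determinant one,*
$$\int\big|E\,p_n(e^\Xi B\Gamma^{-1}B^T)-p_{n-\Delta}(B\Gamma^{-1}B^T)\big|\,dB\lesssim n^{-3/2}.$$

**Proof.** By invariance of $dB$ we may take $\Gamma=I$. Put
$$Y=BB^T,\qquad\tau=\operatorname{tr}Y/k,\qquad u=\|Y^\circ\|_F^2/\tau^2 .$$
Under $p_n$, the matrix $Y$ has the law of $\overline W$ for a standard Wishart matrix $W$. So $\int u^pp_n\,dB=O(n^{-p})$ for each $p$. Also, $\tau^k=(\operatorname{tr}W/k)^k/\det W$ has bounded moments of each fixed order, since $\det W$ is a product of independent chi-square variables. Put $\bar u=\int up_n\,dB$.

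Since $\tau^{-k}=\det(I+Y^\circ/\tau)$, we have $k\log\tau=u/2+O(u^{3/2})$ when $u\le1/4$. The region $u>1/4$ is negligible by the moment bounds. The density $p_{n-\Delta}$ is proportional to $\tau^{\Delta k/2}p_n$. After normalization we get
$$p_{n-\Delta}=p_n\Big(1+\frac\Delta4(u-\bar u)\Big)+O(n^{-3/2})\quad\text{in }L^1(dB). \tag{14}$$

We show that the perturbed density has the same expansion. Put $\ell=nk/2$, $\psi(s)=\log\operatorname{tr}(e^{s\Xi}Y)$, and $F(s)=p_n(e^{s\Xi}Y)$, which is proportional to $e^{-\ell\psi(s)}$. Up to a constant, $\psi$ is the cumulant generating function of a variable bounded by $\|\Xi\|$. Hence
$$|\psi''|\le\|\Xi\|^2,\qquad|\psi'''|\le C\|\Xi\|^3,\qquad\psi'(0)=\langle\Xi,Y^\circ\rangle/(k\tau).$$
It follows that
$$|F'''(0)|\le C\|\Xi\|^3\big(n^3u^{3/2}+n^2u^{1/2}+n\big)p_n,\qquad\int|F'''(0)|\,dB\le Cn^{3/2}\|\Xi\|^3 .$$
The substitution $B\mapsto e^{s\Xi/2}B$ shows that the same integral bound holds at every $s$. So the third-order Taylor remainder of $EF(1)$ is $\tilde O(n^{-3/2})$ in $L^1(dB)$. The first-order term has $L^1$ norm at most $C\sqrt n\,\|E\Xi\|\lesssim n^{-3/2}$.

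The second-order term is
$$\frac12EF''(0)=\frac{p_n}2\left(\ell(\ell+1)\frac{E\langle\Xi,Y^\circ\rangle^2}{k^2\tau^2}-\ell\,\frac{\operatorname{tr}(E\Xi^2\,Y)}{\operatorname{tr}Y}\right).$$
Its first part equals $p_n\,u\,(\Delta/4+\tilde O(n^{-1/2}))$. For the second part, note that the squares of an orthonormal basis of the symmetric traceless matrices sum to a multiple of $I$. So $E\Xi^2$ is a multiple of $I$ up to $\tilde O(n^{-5/2})$, and the second part is $p_n$ times a constant, up to $\tilde O(n^{-3/2})p_n$.

We conclude that $EF(1)=p_n(c+\Delta u/4)+\tilde O(n^{-3/2})$ in $L^1(dB)$, for some constant $c$. Integration gives $c=1-\Delta\bar u/4+\tilde O(n^{-3/2})$. Comparison with (14) completes the proof. ∎

### Step 5. Proof of Theorem 2

(a) The first claim was proved in Step 1. Condition on a regular $V^0$. By Lemma 1, $\hat S=B^Te^{-\Xi}B$. The law of $B$ is invariant under orthogonal multiplication on the left. So we may replace $\Xi$ by $\Xi'=O^T\Xi O$, where $O$ is an independent Haar orthogonal matrix. Then $E\Xi'=0$, and by Lemma 3 the other hypotheses of Lemma 4 hold with $\Delta=d$.

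The matrix $e^{-\Xi'/2}B$ has density $Ep_n(e^{\Xi'}B\Gamma^{-1}B^T)$. Hence the conditional law of $\hat S$ is within $\tilde O(n^{-3/2})$ of $\mathcal W_{n-d}(\Gamma)$. Irregular $V^0$ contribute $O(n^{-2})$.

(b) We first make $\delta$ invariant by the Hunt–Stein argument [4; 20, Theorem 8.5.1]. Regard $\delta(x)$ as a probability vector. The group $\mathcal T$ is solvable, and hence amenable. It therefore carries probability measures $\lambda_l$ whose total variation distance from any fixed left translate tends to zero as $l\to\infty$. Put
$$\delta_l(x)=E\,\delta(e^{\zeta}xT),$$
where $T\sim\lambda_l$ and $\zeta$ is independent of $T$ and uniform on $[-l,l]^n$.

Suppose $x$ is Gaussian with matrix $\Sigma$. Given $T$, the rows of $e^\zeta xT$ are independent and identically distributed Gaussian scale mixtures with matrix $T^T\Sigma T$. This matrix has the same leading block as $\Sigma$. So
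$$E\,w(\delta_l)\le\sup_{P\in\mathcal M(\Gamma)}E_P\,w(\delta).$$
Let $\delta^*$ be a weak-$*$ limit of a subsequence in $L^\infty(\mathbb R^{n\times N})$. It satisfies the same inequality for every $\Gamma$ and $w$. It is almost everywhere invariant under each element of $\mathcal G$, and so it has an invariant version [20, Theorem 6.5.1]. By Lemma 1, $\delta^*$ is a function of $(V^0,B^0)$.

It remains to simulate $(V^0,B^0)$ from $S$. Put $\mu=\mu(V^0)=E(\Xi\mid V^0)$ if $V^0$ is regular, and $\mu=0$ otherwise. Neither the function $\mu$ nor the law of $V^0$ depends on $\Gamma$. Given a regular $V^0$, the matrix $e^{\mu/2}B^0$ has density $Ep_n(e^{\Xi'}B\Gamma^{-1}B^T)$, where now
$$\Xi'=\log\big(e^{-\mu/2}e^\Xi e^{-\mu/2}\big).$$
This matrix is symmetric and traceless, and
$$\|\Xi'-(\Xi-\mu)\|\le C(\|\Xi\|+\|\mu\|)^2 .$$
Indeed, for $\|\Xi\|+\|\mu\|\le1$ this is Taylor's formula. Otherwise it follows from $\|\Xi'\|\le\|\Xi\|+\|\mu\|$. By Lemma 3, $\Xi'$ satisfies the hypotheses of Lemma 4 with $\Delta=d$.

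Given $S\sim\mathcal W_{n-d}(\Gamma)$, draw $V^0$ from its law and draw a Haar orthogonal matrix $O$, independently of each other and of $S$. By Lemma 4, the pair
$$\big(V^0,\ e^{-\mu(V^0)/2}OS^{1/2}\big)$$
is within $\tilde O(n^{-3/2})$ in total variation of $(V^0,B^0)$, uniformly in $\Gamma$. Define $\delta'$ by applying $\delta^*$ to this pair. ∎

### Step 6. Proof of Theorem 1

Take $k=2$ and drop the indices $i,j$.

(a) By Lemma 1, the law of $\hat S$ is that of $\overline{L^TS_0L}$. Here $S_0$ has the law of $\hat S$ at $\Gamma=I$, and $L$ is any matrix with $L^TL=\Sigma_{JJ}$. Rescaling the columns of $L$ does not change $\hat r$, so we may take these columns to be $(1,0)^T$ and $(\rho,\sqrt{1-\rho^2})^T$. Thus the law of $\hat r$ depends only on $\rho$.

Moreover, $\hat r$ is the cosine of the angle between the images of the two columns under $S_0^{1/2}$. For each fixed $S_0$, this cosine increases with $\rho$. Since $B^0$ has a density, $\hat r$ has no atoms. So $P(\hat r>c)$ is nondecreasing in $\rho$ and equals $\alpha$ at $\rho_0$. This is (1).

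For the remaining parts we need the monotone likelihood ratio property of $r$. It is classical for integer $\nu$, and we check it for real $\nu$. By Fisher's formula [7], the density of $r$ is proportional to
$$(1-r^2)^{(\nu-3)/2}\,\Lambda(\rho r),\qquad\Lambda(s)=\int_{\mathbb R}(\cosh v-s)^{-\nu}dv .$$
It suffices to show that $s\Lambda'(s)/\Lambda(s)$ increases on $(-1,1)$. For $s\ge0$ this holds because $\Lambda$ is increasing and log-convex. For $s=-e^z$ it says that $\Lambda(-e^z)$ is log-concave in $z$. This follows from Prékopa's theorem that marginals of log-concave functions are log-concave [22], since $\log(\cosh v+e^z)$ is jointly convex.

By the Neyman–Pearson lemma, $\beta_\nu(\alpha,\rho)$ is therefore the largest rejection probability at $\rho>\rho_0$ among tests based on $r$ whose rejection probability at $\rho_0$ is $\alpha$. It is the smallest such probability at $\rho\le\rho_0$.

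For $\rho>\rho_0$, the function $\beta_\nu(\cdot,\rho)$ is concave and increases from $0$ to $1$. Hence $|\beta_\nu(\alpha',\rho)-\beta_\nu(\alpha,\rho)|\le|\alpha'-\alpha|/\alpha$. For $\rho\le\rho_0$ it is convex, and the same bound holds with $1-\alpha$ in the denominator. Recall that $b=(a+b)\alpha$ and $a=(a+b)(1-\alpha)$. In both cases, therefore,
$$\text{replacing the level }\alpha\text{ by }\alpha'\text{ changes }R^G\text{ by at most }(a+b)|\alpha'-\alpha|. \tag{15}$$

(b) By Theorem 2(a), the probabilities of $\{\hat r>c\}$ under $P$ and of $\{r>c\}$ under $\mathcal W_{n-d}(\Gamma)$ differ by at most $\varepsilon_n$. In particular, the latter event has probability $\alpha'$ at $\rho_0$, with $|\alpha'-\alpha|\le\varepsilon_n$. Apply (15) and enlarge $C$.

(c) Let $\varphi$ be the edge test of $\delta$. For a fixed mixing law, a distribution in $\mathcal M$ is continuous in $\Sigma$ in total variation. So (1) implies that $E_P\varphi=\alpha$ for all $P\in\mathcal M$ with $\rho_{ij}=\rho_0$.

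Apply Theorem 2(b) to $\varphi$, taking $w$ to be the indicator of each of the two decisions in turn. Then average the resulting test over the maps $S\mapsto DSD$, where $D=\operatorname{diag}(e^s,e^{-s})$, and pass to a weak-$*$ limit as in Step 5. We obtain a test $\varphi'$ that depends only on $r$. Under $\mathcal W_{n-d}$ it satisfies
$$\inf E_P\varphi-\varepsilon_n\le E_\rho\varphi'\le\sup E_P\varphi+\varepsilon_n ,$$
where the extrema are over $P\in\mathcal M$ with $\rho_{ij}=\rho$.

The rejection probability $\alpha'$ of $\varphi'$ at $\rho_0$ is within $\varepsilon_n$ of $\alpha$. At every $\rho$, the risk of $\varphi'$ is at least that of the Pearson test of level $\alpha'$. Now (15) gives (c), after enlarging $C$.

For a distribution-free procedure the supremum in (c) is the edge risk itself. The last assertion follows by summing (b) and (c) over all pairs. ∎

## 7 Comparison with the Pearson, sign and Tyler procedures

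We first verify that the error $\varepsilon_n$ is smaller than the effect of a single observation. Let $\phi$ be the standard normal density and $z_\alpha$ its upper $\alpha$-quantile.

**Proposition 1.** *Fix $\alpha$, $\rho_0$ and $c\ne0$, and let $\operatorname{artanh}\rho_n=\operatorname{artanh}\rho_0+c/\sqrt n$. If $\nu=n+O(1)$ and $\Delta\ge0$ is bounded, then*
$$\beta_\nu(\alpha,\rho_n)-\beta_{\nu-\Delta}(\alpha,\rho_n)=\frac{\Delta c}{2n}\,\phi(z_\alpha-c)+o(1/n).$$

**Proof.** Expansion (14) holds with $\nu$ in place of $n$, and with $u$ computed from $\Gamma^{-1/2}S\Gamma^{-1/2}$. By the central limit theorem, under $\rho=\rho_0$ or $\rho=\rho_n$,
$$\big(\sqrt n(\operatorname{artanh}r-\operatorname{artanh}\rho),\ nu\big)\Rightarrow\big(Z_1,\ 2Z_1^2+2Z_2^2\big),$$
where $Z_1,Z_2$ are independent standard normal variables. Also, $nu$ is uniformly integrable, and $E(Z_1^2-1)1\{Z_1>v\}=v\phi(v)$.

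Keep the critical value fixed and pass from $\nu$ to $\nu-\Delta$. Up to $o(1/n)$, the level increases by $\frac\Delta{2n}z_\alpha\phi(z_\alpha)$, and the rejection probability at $\rho_n$ increases by $\frac\Delta{2n}(z_\alpha-c)\phi(z_\alpha-c)$.

The functions $\beta_{\nu-\Delta}(\cdot,\rho_n)$ are concave or convex, and converge pointwise to $\alpha\mapsto P(Z_1>z_\alpha-c)$. Their slopes near $\alpha$ therefore converge to $\phi(z_\alpha-c)/\phi(z_\alpha)$. Restoring the level to $\alpha$ gives the result. ∎

So no $w$-unbiased procedure can guarantee the Gaussian risk with $n-d'$ observations, for $d'$ smaller than $d$ by a fixed amount. For $N\ge n$, six observations suffice and no smaller number does.

The condition on $N/n$ is also necessary for a bounded deficiency. An edge test for $N$ stocks is an edge test in any larger network, so Theorem 1(c) remains valid with $\kappa$ increased. The value of $d$ tends to infinity as $\kappa\to0$.

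For the sign procedure, put $s=\arcsin\rho_0$. The frequency of sign coincidences has variance $(1/4-s^2/\pi^2)/n$ at $\rho_0$, and its mean has derivative $1/(\pi\cos s)$ in $\rho$. Its Pitman efficiency relative to the Gaussian Pearson test is therefore
$$\frac{\cos^2s}{\pi^2/4-s^2}\le\frac4{\pi^2}.$$
It loses more than $0.59\,n$ observations.

The closest competitor is Tyler's estimator. For $N<n$ it is proportional to $x^Te^{\hat\theta}x$, where $\hat\theta$ minimizes $\frac n2\log\det(Q_N^Te^\theta Q_N)$ over $\Theta$. Indeed, the equations for the minimizer say that all rows of $e^{\hat\theta/2}x$ have leverage $N/n$, and these are Tyler's equations.

**Proposition 2.** *Let $\kappa_0\le N/n\le1-\kappa_0$. Theorem 2(a) and Theorem 1(b) hold for the normalized $J\times J$ block of Tyler's estimator, with $d$ replaced by*
$$d_T=\frac2{\kappa(1-\kappa)}>d .$$

**Proof.** The estimator is invariant under row scalings and affine equivariant. So the law of the block depends only on $\Gamma$, and we may assume Gaussian data.

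The proofs of (G1), (G2) and (G4) apply to the single subspace $V_N$ with weight $n/2$. They give the same statements with $h=n/d_T+O(1)$. The Beta law of $P_N(t,t)$ gives $E|\nabla f_V(0)|^2=(n-1)h$. Condition on the event that the three properties hold. Then $E|\hat\theta|^2=d_T+\tilde O(n^{-1/2})$.

By (G1) and (G2), $P_N\circ P_N=\kappa^2I+\tilde O(n^{-1/2})$ as a quadratic form on $\Theta$. Also, $\sum_t\hat\theta_tP_N(t,t)\lesssim1$. For $K_N=Q_N^Te^{\hat\theta}Q_N$ we obtain
$$\|K_N^\circ\|_F^2=\kappa^2|\hat\theta|^2+\tilde O(n^{-1/2}),\qquad\|K_N-I\|\lesssim n^{-1/2}.$$

As in Lemma 1, $x_{[k]}$ is a scalar multiple of $Q_NOB$. Here $O$ is a uniform orthonormal $N\times k$ frame, $B$ has density $p_n(B\Gamma^{-1}B^T)$, and $V_N$, $O$, $B$ are independent. The block of Tyler's estimator is thus $B^Te^{-\Xi}B$, with $\Xi=-(\log O^TK_NO)^\circ$.

Rotation invariance gives $E\Xi=0$. For $A\in\mathcal A$, Schur orthogonality on the symmetric traceless $N\times N$ matrices gives
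$$E\langle O^TK_NO,A\rangle^2=\frac{2E\|K_N^\circ\|_F^2}{(N-1)(N+2)}=\frac{2d_T}{n^2}+\tilde O(n^{-5/2}).$$
By (7) on $SO(N)$, the $L^p$ norms of $\langle O^TK_NO,A\rangle$ are $\tilde O(1/n)$. Inequality (13) transfers these estimates to $\Xi$. Now apply Lemma 4, and then argue as in Step 6(b). Finally, $d=2/(\kappa(1-\kappa+\kappa^2/3))<d_T$. ∎

The two deficiencies are as follows.

| $N/n$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | $>1$ |
|---|---|---|---|---|---|---|
| optimal, $d$ | 22.1 | 10.4 | 6.9 | 6.1 | 6.0 | 6 |
| Tyler, $d_T$ | 22.2 | 10.7 | 8 | 10.7 | 22.2 | undefined |

Tyler's estimator is nearly optimal when $N/n$ is small, but it deteriorates once $N$ exceeds $n/2$. Restricting it to a subset of the stocks does not close the gap, since $d_T\ge8$ for every proportion $\kappa$.

## 8 Concluding remarks

In a large elliptical network, distribution-free identification of the market graph costs almost nothing in accuracy. The procedure $\delta^F$ is exactly unbiased, and its risk does not depend on the tails. It loses $6/(1-(1-\kappa)^3)$ observations relative to the Gaussian Pearson procedure, and no unbiased procedure can guarantee a smaller loss. The restriction in [15] to tests based on the signs of two stocks is thereby removed, at the cost of an error $\varepsilon_n$ in the optimality statement.

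The results have three limitations. The center of the distribution is known, as in [15]. The constant in $\varepsilon_n$ is not explicit, so the deficiency is an asymptotic quantity, although unbiasedness and the distribution-free property are exact. Finally, for procedures that are not distribution-free, the lower bound concerns the worst case over all correlation matrices, taken separately for each edge or group of stocks. Prior knowledge of the structure of $\Sigma$ may lower the price. We leave open the optimal deficiency when the center is unknown.
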